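# A sharp threshold for the half-space step of subgradient extragradient algorithms on positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient extragradient algorithms of Tan, Chen, Li and Ou replace a projection onto the feasible set of a variational inequality by a projection onto a half-space of a Hadamard manifold. We study this step on positive definite matrices with the affine-invariant metric. The relevant parameter is the condition number of the projected point relative to the base point of the half-space. We prove that there is a dimension-free threshold $\kappa_*$, with $5<\kappa_*<400$, for both uniqueness and tractability. For condition numbers at most $\kappa_*$, the projection is unique and the distance is computable in time polynomial in the input size and the number of digits. Under any larger bound, uniqueness fails in some dimension, and approximating the distance within an inverse polynomial additive error is NP-hard. The constant $\kappa_*$ is characterized by a convexity property. Its exact value is not determined.

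**Keywords** Variational inequality · Subgradient extragradient algorithm · Hadamard manifolds · Metric projection · Computational threshold

**Mathematics Subject Classification (2020)** 47J20 · 53C35 · 68Q17 · 90C26

## 1 Introduction

This paper determines how far the half-space step of subgradient extragradient algorithms can be justified on positive definite matrices. In Euclidean space, the method of Censor, Gibali and Reich [1] is attractive because its second projection has a closed formula. Tan, Chen, Li and Ou [2] carry the method over to Hadamard manifolds. Their Algorithms 3.1–3.3 compute a feasible point $r_m$, a tangent vector $v_m$ at $r_m$ and a trial point $t_m$, and then set

$$g_{m+1}=\mathbf{Pj}_{H_m}(t_m),\qquad H_m=\{x:\langle v_m,E_{r_m}^{-1}x\rangle\le0\},\tag{1.1}$$

where $E$ is the exponential map. They treat (1.1) as an explicit, single-valued step [2, Remark 3.2(iii)]. Since $H_m$ need not be convex, neither property is automatic.

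### 1.1 Our contributions

On the manifold $\mathbb P^n$ of positive definite $n\times n$ matrices, the isometry $X\mapsto r_m^{-1/2}Xr_m^{-1/2}$ turns (1.1) into the projection of $Z=r_m^{-1/2}t_mr_m^{-1/2}$ onto a set

$$H_V=\{X\in\mathbb P^n:\operatorname{tr}(V\log X)\ge0\},\qquad V=V^\top.$$

Let $\kappa(Z)$ be the condition number of $Z$. We prove that a single constant $\kappa_*\in(5,400)$ has the following properties.

1. If $\kappa(Z)\le\kappa_*$, then in every dimension the projection of $Z$ onto $H_V$ is unique. For rational data, the distance is computable to $k$ bits in time polynomial in $k$ and the input size (Theorem 3.1).
2. For every $\kappa>\kappa_*$, there are $n$, $V$ and $Z$ with $\kappa(Z)\le\kappa$ for which the projection is not unique (Theorem 3.2).
3. For every $\kappa>\kappa_*$, there is a constant $C$ such that approximating the distance within $n^{-C}$ is NP-hard on inputs with $\kappa(Z)\le\kappa$ (Theorem 3.3).

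Thus hardness begins exactly where uniqueness ends. Every pair $(V,Z)$ occurs in the first iteration of [2, Algorithm 3.1] for a strongly monotone Lipschitz problem on $\mathbb P^n\times\mathbb R$ (Example 4.2). The hypotheses of [2] therefore do not raise the threshold.

### 1.2 Background and organization

In constant curvature, the half-spaces in (1.1) are convex [3], and hyperbolic space has an explicit projection formula (see, e.g., [4]). In general they are not convex (see, e.g., [6]), and several related convexity assumptions force flatness [5]. Hyperplanes bounding these half-spaces are also used for classification on $\mathbb P^n$. Nguyen and Yang [7] compute the distance to them for two flat metrics and introduce a pseudo-distance that covers the affine-invariant metric.

The closest hardness results concern other problems. Lai, Lim and Ye [8] treat quadratic optimization over Grassmannians and over $\mathbb P^n$. Hou, Peng and Ding [9] treat projection onto the semidefinite complementarity set. The form of our result is modelled on the theorems of Weitz [10] and Sly [11] for the hard-core model, where a uniqueness threshold is also a computational threshold. From [11] we take the idea of coupling copies of a gadget with several phases to encode maximum cut. Our coupling uses widely separated spectra and second-order perturbation, in the spirit of [12].

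Section 2 collects notation and known results. Section 3 proves the three theorems. Section 4 gives two exact examples, and Section 5 concludes.

## 2 Notation and terminology

Let $\mathbb S^n$ be the space of real symmetric matrices. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $[A,B]=AB-BA$. The Frobenius, operator and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. With the affine-invariant metric, $\mathbb P^n$ is a Hadamard manifold with curvature bounded below and distance

$$s(X,Z)=\|\log(Z^{-1/2}XZ^{-1/2})\|$$

(see [13, Chapter 6]). It is convenient to work with $Y=Z^{-1}$. For $Y\in\mathbb P^n$ and $V,W\in\mathbb S^n$, put

$$\Lambda_Y(W)=\log(Ye^W),\qquad \Gamma_Y(W)=\Lambda_Y(W)-W,$$

$$f_Y(W)=\tfrac12s^2(e^W,Y^{-1})=\tfrac12\operatorname{tr}\big(\Lambda_Y(W)^2\big),\qquad \ell(Y,V;W)=f_Y(W)-\langle V,W\rangle .$$

Projecting $Z$ onto $H_V$ amounts to minimizing $f_Y$ subject to $\langle V,W\rangle\ge0$. The function $f$ is real analytic in $(Y,W)$. The triangle inequality gives

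$$\big|\sqrt{2f_Y(W)}-\|W\|\big|\le\|\log Y\|.\tag{2.1}$$

Hence $\ell(Y,V;\cdot)$ has a minimum $m(Y,V)$, attained on a compact set $S(Y,V)$.

Since $\operatorname{tr}\Lambda_Y(W)=\operatorname{tr}W+\log\det Y$, we have

$$f_{e^tY}(W)=f_Y(W+tI)=f_Y(W)+t(\operatorname{tr}W+\log\det Y)+\tfrac n2t^2.\tag{2.2}$$

In particular,

$$\operatorname{tr}W=\operatorname{tr}V-\log\det Y\qquad(\forall W\in S(Y,V)).\tag{2.3}$$

Write $\Lambda=\Lambda_Y(W)$. The differential of $f_Y(W)$ with respect to $Y$ is $\operatorname{tr}(Y^{-1}\Lambda\,dY)$, and $Y^{-1}\Lambda Y=\Lambda^\top$. For every square matrix $U$ it follows that

$$\partial_Yf_Y(W)[UY+YU^\top]=2\operatorname{tr}(\Lambda U).\tag{2.4}$$

Finally, let $Y$ range over a fixed compact set. Then $\Gamma_Y(W)$ and the first two derivatives of $Y\mapsto f_Y(W)=\frac12s^2(Y,e^{-W})$ are $O(1+\|W\|)$. For the second derivative, this follows from the Hessian comparison theorem.

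We use two known results.

**Lemma 2.1** ([14]) *Sets and maps defined by first-order formulas from real analytic functions restricted to compact boxes are globally subanalytic. Such a set with empty interior is nowhere dense. Such a map with open domain is $C^2$ on an open dense subset.*

**Lemma 2.2** ([15, 16]) *There is $\gamma_0>0$ such that it is NP-hard to approximate the maximum cut $\operatorname{mc}(G)$ within $\gamma_0N$, for graphs $G$ with $N$ vertices and maximum degree at most $3$.*

## 3 Main results

The threshold is defined by

$$\kappa_*=\sup\{\kappa\ge1: f_Y\text{ is convex for every }n\text{ and every }Y\in\mathbb P^n\text{ with }\kappa(Y)\le\kappa\}.$$

Example 4.1 shows that $\kappa_*<400$. We first prove that $\kappa_*>5$.

### 3.1 Convexity and uniqueness

**Lemma 3.1** *Let $Y\in\mathbb P^n$ have spectrum in $[e^{-a},e^a]$. For all $W,\xi\in\mathbb S^n$,*

$$\|\nabla f_Y(W)-W\|\le n(e^a-1),\tag{3.1}$$

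$$\big|\nabla^2f_Y(W)[\xi,\xi]-\|\xi\|^2\big|\le\Big(\frac\pi2(\cosh a-1)+\frac{(e^a-1)^2}6\Big)\|\xi\|^2.\tag{3.2}$$

*Proof* Let $h(x)=\log(1+e^x)$ and $\varphi=h'$. All integrals below are over $t\in\mathbb R$. Since $\int\varphi'=1$,

$$\int\big(h(x-t)-h(-t)-x\varphi(-t)\big)\,dt=\tfrac12x^2 .$$

Sum this identity over the eigenvalues of $\Lambda_Y(W)$, and subtract the corresponding sum for $W$. With $K=Y-I$ and $\Phi=\varphi(W-tI)$, we have

$$\frac{\det(I+Ye^{W-tI})}{\det(I+e^{W-tI})}=\det(I+K\Phi).$$

Therefore

$$f_Y(W)=\tfrac12\|W\|^2+\int\big(\log\det(I+K\Phi)-\varphi(-t)\log\det Y\big)\,dt.$$

The integrand and its derivatives decay exponentially in $|t|$, locally uniformly in $W$. Let primes on matrices denote derivatives in the direction $\xi$, and put $G=(I+K\Phi)^{-1}K$. This matrix is symmetric and satisfies $G'=-G\Phi'G$. Hence

$$\langle\nabla f_Y(W)-W,\xi\rangle=\int\operatorname{tr}(G\Phi')\,dt,$$

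$$\nabla^2f_Y(W)[\xi,\xi]-\|\xi\|^2=\int\big(\operatorname{tr}(G\Phi'')-\operatorname{tr}(G\Phi'G\Phi')\big)\,dt.\tag{3.3}$$

As a function of $\Phi$, the matrix $G$ is decreasing along the segments from $0$ to $\Phi$ and from $\Phi$ to $I$. Thus $I-Y^{-1}\preceq G\preceq Y-I$, which gives

$$\|G\|_{\rm op}\le e^a-1,\qquad \big\|G-\tfrac12(Y-Y^{-1})\big\|_{\rm op}\le\cosh a-1.\tag{3.4}$$

Work in an eigenbasis of $W$, with eigenvalues $w_i$. Then $\Phi'_{ij}=c_{ij}(t)\xi_{ij}$, where $c_{ij}(t)$ is the average of $\varphi'$ between $w_i-t$ and $w_j-t$. We have $c_{ij}\ge0$ and $\int c_{ij}=1$, so (3.1) follows from (3.4). By Jensen's inequality, $\int c_{ij}^2\le\int(\varphi')^2=1/6$. Thus the second term of (3.3) contributes at most $(e^a-1)^2\|\xi\|^2/6$ in absolute value.

For the first term, we use the classical expansion

$$\varphi(x)=\tfrac12+\sum_{k\in\mathbb Z}(x-\mathrm i\omega_k)^{-1},\qquad\omega_k=(2k+1)\pi,$$

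summed symmetrically. With $R_k=(W-tI-\mathrm i\omega_kI)^{-1}$, it yields $\Phi''=2\sum_kR_k\xi R_k\xi R_k$. Moreover,

$$\|R_k\|_{\rm op}\le|\omega_k|^{-1},\qquad\int\|R_k\xi\|^2dt=\int\|\xi R_k\|^2dt=\frac{\pi\|\xi\|^2}{|\omega_k|}.$$

Consequently,

$$\int\|\Phi''\|_1\,dt\le2\pi\|\xi\|^2\sum_{k\in\mathbb Z}\omega_k^{-2}=\frac\pi2\|\xi\|^2.$$

Since $\int(\Phi-\varphi(-t)I)\,dt=W$ is linear in $W$, we have $\int\Phi''dt=0$. We may therefore replace $G$ by $G-\frac12(Y-Y^{-1})$ in the first term of (3.3). Now (3.4) proves (3.2). $\square$

By (2.2), rescaling $Y$ only translates $f_Y$. Hence (3.2) holds with $e^{2a}=\kappa(Y)$. For $\kappa(Y)=5$, its constant is $0.7912\ldots<4/5$. Thus $\kappa_*>5$.

**Theorem 3.1** *Let $Z\in\mathbb P^n$ satisfy $\kappa(Z)\le\kappa_*$, let $Y=Z^{-1}$, and let $V\in\mathbb S^n\setminus\{0\}$.*

1. *The point $Z$ has a unique nearest point in $H_V$. The same holds for $\exp(D)$, for every nonempty closed convex set $D\subset\mathbb S^n$.*
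2. *If $V$ and $Z$ are rational, then $s(Z,H_V)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the input size.*
3. *If $\kappa(Z)\le5$, and $\Pi$ is the Euclidean projection onto $\{W:\langle V,W\rangle\ge0\}$, then $W\mapsto\Pi(W-\nabla f_Y(W))$ is a contraction with factor $4/5$. Its fixed point is $\log\mathbf{Pj}_{H_V}(Z)$.*

*Proof* The functions $f_{Y^\theta}$ with $0<\theta<1$ are convex by the definition of $\kappa_*$. So is their limit $f_Y$. If $f_Y$ were affine on a segment, analyticity would make it affine on a line, contradicting (2.1). Hence it is strictly convex and coercive, which proves part 1.

Since $I\in H_V$, the minimizer satisfies $\|W\|\le2\|\log Z\|$. This radius is polynomial in the input size. On a ball of polynomial radius, $f_Y$ has a polynomial Lipschitz constant and can be evaluated to $k$ bits in polynomial time. The ellipsoid method for convex minimization [17, Section 4.3] now gives part 2.

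Part 3 follows from (3.2) and the nonexpansiveness of $\Pi$. $\square$

**Remark 3.1** The hypothesis restricts only the extreme eigenvalues of $Z$. Already for $\kappa(Z)\le5$, the traceless part of $\log Z$ may have norm of order $\sqrt n$. Theorem 3.1 is therefore not confined to a fixed Riemannian neighborhood of the base point.

**Theorem 3.2** *For every $\kappa>\kappa_*$, there are $n$, $V\in\mathbb S^n$ and $Z\in\mathbb P^n$ such that $\kappa(Z)\le\kappa$ and $Z$ has at least two nearest points in $H_V$.*

*Proof* Choose $Y$ such that $\kappa(Y)\le\kappa$, $\det Y=1$ and $f_Y$ is not convex. Write $W=W^\circ+tI$ with $W^\circ$ traceless. By (2.2), $f_Y(W)=f_Y(W^\circ)+nt^2/2$. So $f_Y$ violates midpoint convexity on a segment of traceless matrices. Let $W_*$ be the midpoint.

On the compact set of traceless matrices with $f_Y\le\rho$, define $q=\sqrt{\rho-f_Y}$. As $\rho\to\infty$, we have $2\sqrt\rho(\sqrt\rho-q)\to f_Y$ pointwise. For large $\rho$, the point $W_*$ is thus interior to the domain of $q$, and $q(W_*)$ is strictly below the concave envelope of $q$.

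Let $\langle U,\cdot\rangle+b$, with $U$ traceless, support this envelope at $W_*$. The point $W_*$ is a convex combination of points where this affine function equals $q$, and is not itself such a point. Hence there are at least two of them.

Set $V=I/\sqrt{2n}-U$. Then $\langle V,W\rangle=\sqrt{n/2}\,t-\langle U,W^\circ\rangle$ attains its maximum $b$ over $\{f_Y\le\rho\}$ at two points. No point with $f_Y<\rho$ can attain this maximum. So both points minimize $f_Y$ subject to $\langle V,W\rangle\ge b$. Finally $\operatorname{tr}V\ne0$, and (2.2) shows that $Z=e^{-b/\operatorname{tr}V}Y^{-1}$ has the required property. $\square$

### 3.2 Hardness above the threshold

Fix $\kappa>\kappa_*$. We know only that some $f_Y$ with $\kappa(Y)<\kappa$ is not convex, so the reduction must work with an unspecified example. We shall see that spectrally distant copies of it interact through $\Gamma_Y$. The first task is to find minimizers that $\Gamma_Y$ can distinguish.

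**Lemma 3.2** *There are $d\in\mathbb N$, a rational $Y_0\in\mathbb P^d$ and $V_0\in\mathbb S^d$ such that:*

1. *$\kappa(Y_0)<\kappa$, and $1$ lies between the extreme eigenvalues of $Y_0$;*
2. *$\Gamma_{Y_0}$ is not constant on $S(Y_0,V_0)$;*
3. *$V_0$ and $m(Y_0,V_0)$ can be computed within $\delta$ in time polynomial in $1/\delta$.*

*Proof* Choose a dimension $d$ in which some $f_Y$ with $\kappa(Y)<\kappa$ is not convex. Let $F(Y,V)=-m(Y,V)$ be the conjugate of $f_Y$, and let $\check f_Y$ be the convex envelope of $f_Y$.

By (3.2), the Hessian of $f_Y$ is bounded above, so $F(Y,\cdot)$ is strongly convex. Thus

$$\check f_Y(W)=\max_V\big(\langle V,W\rangle-F(Y,V)\big)$$

has a unique maximizer $\mathcal V(Y,W)$. Since $\partial_VF(Y,V)=\operatorname{conv}S(Y,V)$,

$$\mathcal V(Y,W)=V\iff W\in\operatorname{conv}S(Y,V).\tag{3.5}$$

Let $O$ be an open ball whose closure lies in the nonempty open set

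$$\{(Y,W):\kappa(Y)<\kappa,\ \check f_Y(W)<f_Y(W)\}.$$

For $(Y,W)\in O$, the set $S(Y,\mathcal V(Y,W))$ does not contain $W$. By (3.5), it has at least two points. By (2.1), all the optimization problems above may be restricted to compact boxes, so Lemma 2.1 applies.

Let $O_0$ be the set of $(Y,W)\in O$ for which $\Gamma_Y$ is constant on $S(Y,\mathcal V(Y,W))$. We claim that $O_0$ has empty interior.

Suppose otherwise. Then $O_0$ contains an open set on which $\check f$ and the map $\Theta(Y,W)=(Y,\mathcal V(Y,W))$ are $C^2$, and on which $\Theta$ has constant rank. After shrinking this set, its image is an embedded submanifold $\Sigma$ of some codimension $k$. The fibers of $\Theta$ have dimension $k$. By (3.5),

$$\dim\operatorname{conv}S(Y,V)=k\ge1\qquad(\forall(Y,V)\in\Sigma).$$

The restriction $F|_\Sigma$ is differentiable because $F\circ\Theta=\langle\mathcal V,W\rangle-\check f$.

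Fix $(Y,V)\in\Sigma$. For each $W\in S(Y,V)$, the function $F+\ell(\cdot,\cdot\,;W)$ is nonnegative and vanishes at $(Y,V)$. Hence the covectors

$$\omega_{W,W'}=d\ell(\cdot,\cdot\,;W)-d\ell(\cdot,\cdot\,;W'),\qquad W,W'\in S(Y,V),$$

annihilate the tangent space of $\Sigma$. Their $V$-components are $W'-W$, which span a space of dimension $k$. So these covectors span the whole annihilator.

For $U\in\mathbb R^{d\times d}$, consider the vector field

$$\zeta_U(Y,V)=(UY+YU^\top,\ U+U^\top).$$

By (2.4),

$$\omega_{W,W'}(\zeta_U)=2\operatorname{tr}\big((\Gamma_Y(W)-\Gamma_Y(W'))U\big)=0.$$

Thus every $\zeta_U$ is tangent to $\Sigma$, and so are their Lie brackets. Up to sign, the bracket of $\zeta_U$ and $\zeta_{U'}$ is $([U,U']Y+Y[U,U']^\top,0)$. Subtract this from $\zeta_{[U,U']}$. Since commutators span the traceless matrices, $(0,U)$ is tangent to $\Sigma$ for every traceless symmetric $U$.

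It follows that $W-W'$ is a multiple of $I$ whenever $W,W'\in S(Y,V)$. By (2.3), $W=W'$. This contradicts $k\ge1$ and proves the claim.

By Lemma 2.1, $O\setminus O_0$ contains a rational point $(Y_0,W_0)$. Put $V_0=\mathcal V(Y_0,W_0)$. Part 2 holds by construction.

The dimension is fixed, so grid search evaluates $F(Y_0,\cdot)$ on a fixed box within $\delta^2$ in time polynomial in $1/\delta$. A second grid search and strong convexity locate $V_0$ within $O(\delta)$. This proves part 3.

Finally, divide $Y_0$ by its first diagonal entry to obtain part 1. By (2.2), this only translates the minimizers and their $\Gamma$-values, and changes $m$ by a computable constant. $\square$

From now on, fix these data and write $S=S(Y_0,V_0)$. Given $d\times d$ matrices $K_{ij},C_{ij}$ for $0\le j<i\le N+1$, define

$$\Psi(W_1,\dots,W_N)=\sum_{i>j}\|K_{ij}\Gamma_j-\Gamma_iK_{ij}+C_{ij}\|^2,\qquad\Psi^*=\max_{S^N}\Psi,$$

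where $\Gamma_i=\Gamma_{Y_0}(W_i)$ for $1\le i\le N$ and $\Gamma_0=\Gamma_{N+1}=0$.

**Lemma 3.3** *There is $\delta_0>0$ with the following property for every fixed $\gamma>0$. Given a graph $G$ on $\{1,\dots,N\}$ of maximum degree at most $3$, one can compute in polynomial time rational matrices $K_{ij},C_{ij}$ and a rational number $\psi_G$ such that*

$$|\Psi^*-\psi_G-\delta_0\operatorname{mc}(G)|\le\gamma N.$$

*The matrices come from a finite set independent of $G$, and only $O(N)$ of them are nonzero.*

*Proof* Let $c$ and $R>0$ be the center and radius of the smallest ball containing $\Gamma_{Y_0}(S)$. Put

$$\mathcal G=\Gamma_{Y_0}(S)-c,\qquad\mathcal G'=\{x\in\mathcal G:\|x\|=R\}.$$

Minimality of the ball gives $0\in\operatorname{conv}\mathcal G'$.

There are an orthogonal projection $P$ and a unit matrix $U$ such that $r(x)=\langle x,U\rangle$ is not identically zero on $\mathcal G'$ and

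$$PxP=r(x)U\qquad(\forall x\in\mathcal G').$$

Indeed, if $u^\top xu\ne0$ for some $x\in\mathcal G'$ and some unit vector $u$, take $P=U=uu^\top$. Otherwise $\mathcal G'$ consists of skew-symmetric matrices. Then choose orthonormal $u,v$ with $u^\top xv\ne0$ for some $x\in\mathcal G'$, and take $P=uu^\top+vv^\top$ and $U=(uv^\top-vu^\top)/\sqrt2$.

Since $0\in\operatorname{conv}\mathcal G'$, the extreme values of $r$ on $\mathcal G'$ satisfy $r_-<0<r_+$. Set $\bar r=(r_++r_-)/2$ and $\delta_0=(r_+-r_-)^2$.

Let $p_i$ and $q_i$ count the neighbors of $i$ with smaller and larger index, respectively. For a constant $M\ge4$, put

$$A_i=(3I-p_iP)^{1/2},\qquad B_i=(MI-q_iP)^{1/2},\qquad J_i=(p_i+q_i)\bar rB_i^{-1}U.$$

Take $K_{ij}=P$ on the edges of $G$, $K_{i0}=A_i$ and $K_{N+1,i}=B_i$. Take $K_{ij}=C_{ij}=0$ for all other pairs. With $x_i=\Gamma_i-c$, choose the remaining $C_{ij}$ so that

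$$\Psi=\sum_{\text{edges }i>j}\|Px_j-x_iP\|^2+\sum_i\|x_iA_i\|^2+\sum_i\|B_ix_i+J_i\|^2 .$$

Expanding the squares gives

$$\Psi=(M+3)\sum_i\|x_i\|^2-2\sum_{\rm edges}\langle Px_iP,Px_jP\rangle+2\bar r\sum_i(p_i+q_i)r(x_i)+\sum_i\|J_i\|^2.\tag{3.6}$$

When all $x_i$ lie in $\mathcal G'$, this equals

$$-2\sum_{\rm edges}(r(x_i)-\bar r)(r(x_j)-\bar r)$$

plus a constant. The expression is affine in each $r(x_i)$, so it is maximized at values $r_\pm$. Its maximum is $\delta_0(\operatorname{mc}(G)-e_G/2)$, where $e_G$ is the number of edges.

For general $x_i\in\mathcal G$, move each $x_i$ to a nearest point of $\mathcal G'$. The first term of (3.6) increases by $(M+3)\sum_i(R^2-\|x_i\|^2)$. The other terms change by at most $c_1\sum_i\operatorname{dist}(x_i,\mathcal G')$, with $c_1$ independent of $M$ and $G$. By compactness, we can choose $M$ so that

$$c_1\operatorname{dist}(x,\mathcal G')\le\gamma/2+M(R^2-\|x\|^2)\qquad(\forall x\in\mathcal G).$$

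Hence $\Psi^*$ is within $\gamma N/2$ of $\delta_0\operatorname{mc}(G)+\psi_G$. Here $\psi_G$ is a sum of $O(N)$ constants determined by the edges and the pairs $(p_i,q_i)$. Only finitely many matrices and constants occur. Replacing them by sufficiently close rationals costs at most another $\gamma N/2$. $\square$

We next realize $\Psi^*$ as a small term in a single value $m(Y,V)$. Let $n=d(N+2)$, with blocks indexed by $0,\dots,N+1$. Let $T=N^p$ for a large fixed integer $p$. The notation $O_N(\cdot)$ hides a polynomial in $N$ that does not depend on $p$, once $p$ is large enough.

Put $\tau_i=-iT$ and

$$\tau=\operatorname{diag}(\tau_iI),\qquad\bar Y=\operatorname{diag}(I,Y_0,\dots,Y_0,I),\qquad\bar V=\operatorname{diag}(0,V_0,\dots,V_0,0).$$

Let $K$ be strictly block lower triangular with blocks $(i-j)K_{ij}/T$, and let $L=I+K$. Define a strictly block lower triangular matrix $J$ by

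$$(L\tau L^{-1}+[\tau,J])_{ij}=\frac{i-j}TC_{ij}\qquad(i>j).\tag{3.7}$$

Since $L\tau L^{-1}=\tau+[K,\tau]L^{-1}$, we have $J=K+O_N(T^{-2})$. Finally, set

$$Y=L\bar YL^\top,\qquad V=\tau+\bar V+J+J^\top.$$

By Lemma 3.2, $\kappa(Y)<\kappa$ for large $N$, and the spectrum of $Y$ stays in a fixed compact subset of $(0,\infty)$.

**Lemma 3.4** *For the matrices of Lemma 3.3 and sufficiently large fixed $p$,*

$$m(Y,V)=c_0-T^{-4}\big(\Psi^*+o(N)\big)\qquad(N\to\infty),$$

*uniformly in $G$, where*

$$c_0=Nm(Y_0,V_0)+(\log\det Y_0-\operatorname{tr}V_0)\sum_{i=1}^N\tau_i-\tfrac12\|\tau\|^2.$$

*Proof* **Step 1: localization.** A minimizer satisfies $\nabla f_Y(W)=V$. By (3.1), $W=\tau+O_N(1)$.

Consider the map $(\Omega,B)\mapsto e^\Omega(\tau/T+B)e^{-\Omega}$, where $\Omega$ is skew-symmetric with zero diagonal blocks and $B$ is symmetric and block diagonal. Its derivative at the origin is $[\Omega,\tau/T]+B$, whose inverse has norm at most one. Its second derivatives near the origin are $O_N(1)$. By the inverse function theorem, every minimizer has the form

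$$W=QDQ^\top,\quad Q=e^\Omega,\quad D=\tau+\bar W,\qquad\|\Omega\|\le\rho_N/T,\quad\|\bar W\|\le\rho_N,\tag{3.8}$$

where $\bar W=\operatorname{diag}(W_0,\dots,W_{N+1})$ and $\rho_N$ is polynomial in $N$. Enlarge $\rho_N$ so that all $\bar W$ with blocks in $S\cup\{0\}$ are allowed. All estimates below are uniform on (3.8).

**Step 2: splitting.** Write the block factorization $Q^\top YQ=L_\Omega\bar Y_\Omega L_\Omega^\top$, with $L_\Omega$ block lower unitriangular and $\bar Y_\Omega=\operatorname{diag}(Y_i(\Omega))$. These factors and their first two derivatives in $\Omega$ are $O_N(1)$.

The levels $\tau_i$ decrease by $T$, so

$$\tilde L:=e^{D/2}L_\Omega e^{-D/2}=I+O_N(e^{-T/4}).$$

We also have

$$e^{D/2}Q^\top YQe^{D/2}=\tilde L\,(e^{D/2}\bar Y_\Omega e^{D/2})\,\tilde L^\top.$$

By the min-max principle, congruence by $\tilde L$ changes the logarithm of each eigenvalue by $O_N(e^{-T/4})$. Therefore

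$$\ell(Y,V;W)=\bar\ell(\Omega,\bar W)+O_N(Te^{-T/4}),$$

where

$$\bar\ell(\Omega,\bar W)=\sum_if_{Y_i(\Omega)}(\tau_iI+W_i)-\langle V,QDQ^\top\rangle.$$

By (2.2),

$$\bar\ell(0,\bar W)=c_0+\sum_ie_i(W_i),\qquad e_i=\ell(\bar Y_i,\bar V_i;\cdot)-m(\bar Y_i,\bar V_i)\ge0.$$

**Step 3: expansion in $\Omega$.** At $\Omega=0$, the derivative of $Q^\top YQ$ is $Y\Omega-\Omega Y$. Differentiating the factorization shows that the derivative of $\bar Y_\Omega$ is the block diagonal part of $U\bar Y+\bar YU^\top$, where $U=-L^{-1}\Omega L$.

Let $\bar\Gamma=\operatorname{diag}(\Gamma_i)$. Since $\Gamma_I\equiv0$, we have $\log(\bar Ye^D)=D+\bar\Gamma$. By (2.4), the derivative of $\bar\ell$ at $\Omega=0$ is

$$-\operatorname{tr}\Big(\big(2L(D+\bar\Gamma)L^{-1}+[D,V]\big)\Omega\Big)=2\sum_{i>j}\langle\Xi_{ij},\Omega_{ij}\rangle,$$

where $\Xi=L(D+\bar\Gamma)L^{-1}+[D,V]$. Here we used that the first summand of $\Xi$ is block lower triangular and the second is skew-symmetric.

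By (3.7) and $J=K+O_N(T^{-2})$, for $i>j$,

$$\begin{aligned}\Xi_{ij}&=\frac{i-j}TC_{ij}+\big([K,\bar W+\bar\Gamma]+[\bar W,K]\big)_{ij}+O_N(T^{-2})\\&=\frac{i-j}T\big(K_{ij}\Gamma_j-\Gamma_iK_{ij}+C_{ij}\big)+O_N(T^{-2}).\end{aligned}\tag{3.9}$$

The only $\Omega$-dependent term of $\bar\ell$ that is quadratic in $\tau$ is

$$-\langle\tau,Q\tau Q^\top\rangle=-\|\tau\|^2+\tfrac12\|[\tau,\Omega]\|^2+O_N(T^2\|\Omega\|^3).$$

By (2.2) and the derivative bounds in Section 2, all other terms have second derivatives $O_N(T)$. Since $\|\Omega\|=O_N(1/T)$, we obtain

$$\bar\ell=c_0+\sum_ie_i(W_i)+2\sum_{i>j}\langle\Xi_{ij},\Omega_{ij}\rangle+\big(1+O_N(T^{-1})\big)\sum_{i>j}T^2(i-j)^2\|\Omega_{ij}\|^2.$$

**Step 4: minimization.** Completing the squares and using (3.9) gives

$$\ell(Y,V;W)\ge c_0+\sum_ie_i(W_i)-T^{-4}\Psi(W_1,\dots,W_N)-O_N(T^{-5}).\tag{3.10}$$

Equality holds up to $O_N(T^{-5})$ at $\Omega_{ij}=-\Xi_{ij}/(T^2(i-j)^2)$, which lies in the region (3.8). Choose $W_1,\dots,W_N\in S$ attaining $\Psi^*$ and $W_0=W_{N+1}=0$. This proves the upper bound on $m(Y,V)$.

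At a minimizer, that bound and (3.10) imply $\sum_ie_i(W_i)=O_N(T^{-4})=o(1)$. By coercivity and continuity, each of $W_1,\dots,W_N$ is within $o(1)$ of $S$. The function $\Psi$ has $O(N)$ nonzero terms, drawn from a finite family of continuous functions. Hence $\Psi\le\Psi^*+o(N)$ at the minimizer, and (3.10) gives the lower bound. $\square$

We can now prove that hardness starts at $\kappa_*$.

**Theorem 3.3** *For every $\kappa>\kappa_*$, there is a constant $C$ for which the following problem is NP-hard. Given rational $V\in\mathbb S^n$ and $Z\in\mathbb P^n$ with $\kappa(Z)\le\kappa$, compute $s(Z,H_V)$ within additive error $n^{-C}$.*

*Proof* Given $G$, apply Lemma 3.3 with $\gamma\le\delta_0\gamma_0/4$, and construct $Y$ and $V$ as above. Graphs of bounded size are handled directly.

The matrices $Y$ and $J$ are rational. Replace $V_0$ by a rational approximation with error $T^{-7}$, computed by Lemma 3.2. Minimizers have norm $O_N(T)$ by (3.1), so $m(Y,V)$ changes by $O_N(T^{-6})$. Thus Lemma 3.4 remains valid with a rational $V$.

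Set

$$b=T^5,\qquad V'=V+bI,\qquad c=b(2\operatorname{tr}V-\log\det Y)+nb^2,\qquad Z=e^{-c/\operatorname{tr}V'}Y^{-1}.$$

By (2.2),

$$\tfrac12s^2(Z,H_{V'})=\min\{f_Y(W):\langle V',W\rangle\ge c\},$$

$$m(Y,V')+c=m(Y,V)+b\operatorname{tr}V+\tfrac n2b^2.$$

Every feasible $W$ satisfies $f_Y(W)\ge m(Y,V')+c$. Conversely, take $W_*\in S(Y,V)$ and put

$$t=-\frac{\langle V,W_*\rangle}{\operatorname{tr}V'}=O_N(T^{-3}).$$

By (2.2) and (2.3), the matrix $W=W_*+(b+t)I$ satisfies $\langle V',W\rangle=c$ and $f_Y(W)=m(Y,V')+c+nt^2/2$. Therefore

$$\tfrac12s^2(Z,H_{V'})=m(Y,V)+b\operatorname{tr}V+\tfrac n2b^2+O_N(T^{-6}).\tag{3.11}$$

Both the distance and $c/\operatorname{tr}V'$ are $O_N(T^5)$. Approximate the scalar $e^{-c/\operatorname{tr}V'}$ by a rational number with relative error $T^{-12}$. This takes polynomially many bits, preserves $\kappa(Z)=\kappa(Y)<\kappa$, and changes the distance by $O_N(T^{-12})$.

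Take $C=11p$. An approximation of the distance within $n^{-C}\le T^{-11}$ then determines $m(Y,V)$ within $O_N(T^{-6})$, by (3.11). The number $c_0$ is computable to that accuracy by Lemma 3.2. Lemma 3.4 now gives $\Psi^*$ within $o(N)$.

Using Lemma 3.3 and a fixed rational approximation of $\delta_0$, we recover $\operatorname{mc}(G)$ within $\gamma_0N$ for all large $N$. Lemma 2.2 completes the proof. $\square$

## 4 Examples

The first example bounds $\kappa_*$ from above. The second connects the threshold to Algorithm 3.1 of [2].

**Example 4.1** Choose $a>0$ with $\cosh a=10$, and let

$$Y=\operatorname{diag}(e^{-a},e^a),\qquad W=\rho\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$

Then $\kappa(Y)<400$. The eigenvalues of $Ye^W$ are $e^{\pm u}$, where

$$\cosh u=\cosh\rho\cosh a-\sinh\rho\sinh a\cos\theta,$$

and $f_Y(W)=u^2$.

Thus $\rho,a,u$ are the sides of a hyperbolic triangle. If $\gamma$ is the angle opposite $a$, then $u_\rho=\cos\gamma$ and $u_\theta=\sinh\rho\sin\gamma$. Take $\rho=4$ and choose $\theta\in(0,\pi)$ with $u=4$. The cosine law gives

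$$\cos\gamma=1-9/\sinh^24>0.98,\qquad u_\theta^2=9(1+\cos\gamma).$$

Differentiating the equation for $u$ twice gives $u_{\theta\theta}=-9\coth4\cos\gamma$. Hence

$$\tfrac12\big(\partial_\theta^2f_Y+\rho\,\partial_\rho f_Y\big)=9+(25-36\coth4)\cos\gamma<9-11\cdot0.98<0.$$

The left side is a positive multiple of the second derivative of $f_Y$ along the line tangent to the circle $\rho=4$. So $f_Y$ is not convex, and $\kappa_*<400$.

**Example 4.2** Fix $V\in\mathbb S^n$, $Z\in\mathbb P^n$, and admissible parameters $\vartheta_0,\nu,\beta$ for [2, Algorithm 3.1]. For a vector field $B$ and a feasible set $C$, its first iteration uses

$$r_0=\mathbf{Pj}_C\big(E_{g_0}(-\vartheta_0Bg_0)\big),\qquad v_0=E_{r_0}^{-1}g_0-\vartheta_0\mathrm{PT}_{r_0,g_0}Bg_0,$$

$$t_0=E_{g_0}\big(-\beta\vartheta_0\mathrm{PT}_{g_0,r_0}Br_0\big),$$

where $\mathrm{PT}$ is parallel transport.

On $\mathbb P^n\times\mathbb R$, let $C=\{I\}\times\mathbb R$ and $g_0=(I,u_0)$ with $u_0>0$. Put $\mu=\nu/(2\vartheta_0)$ and $u_1=(1-\nu/2)u_0$. Let $A:\mathbb R\to\mathbb S^n$ be the affine map with $A(u_0)=V$ and $A(u_1)=-(\beta\vartheta_0)^{-1}\log Z$. Define

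$$B(X,u)=\big(X^{1/2}A(u)X^{1/2},\ \mu u\big).$$

On $C$, this field is $\mu$-strongly monotone, with Lipschitz constant $(\mu^2+\|A'\|^2)^{1/2}$. For large $u_0$, that constant is at most $\nu/\vartheta_0$. The variational inequality has the unique solution $(I,0)$, and the hypotheses on the problem in [2, Theorem 3.7] hold.

Direct substitution gives $r_0=(I,u_1)$ and $v_0=(-\vartheta_0V,0)$. Thus $H_0=H_V\times\mathbb R$,and the first component of $t_0$ is $Z$. Computing $g_1$ therefore means projecting $Z$ onto $H_V$, although the projection onto $C$ is simply $(X,u)\mapsto(I,u)$.

## 5 Conclusions

On positive definite matrices, one dimension-free constant $\kappa_*$ governs the half-space step (1.1). Up to this relative condition number, the step is a strictly convex problem in normal coordinates. Under any larger bound, it can be multivalued, and its optimal value is NP-hard to compute to inverse polynomial accuracy.

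These results concern a single projection and make no claim about convergence of the outer iterations in [2]. We have not determined $\kappa_*$ beyond $5<\kappa_*<400$, nor whether it equals the convexity threshold for $2\times2$ matrices.

## References

1. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
2. Tan, B., Chen, J., Li, S., Ou, X.: Extragradient algorithms for solving variational inequalities on Hadamard manifolds. Numer. Algorithms (2025)
3. Ferreira, O.P., Lucambio Pérez, L.R., Németh, S.Z.: Singularities of monotone vector fields and an extragradient-type algorithm. J. Global Optim. **31**, 133–151 (2005)
4. Louzeiro, M.S., Serra, R., Vieira, S.: Inexact proximal method on Hadamard manifolds. arXiv:2611.26873 (2026)
5. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068–1074 (2016)
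6. Criscitiello, C., Nieuwboer, H., Walter, M.: Negative curvature obstructs the existence of good barriers for interior-point methods. arXiv:2604.07319 (2026)
7. Nguyen, X.S., Yang, S.: Building neural networks on matrix manifolds: a gyrovector space approach. Proc. Mach. Learn. Res. **202**, 26031–26062 (2023)
8. Lai, Z., Lim, L.-H., Ye, K.: Grassmannian optimization is NP-hard. arXiv:2406.19377 (2024)
9. Hou, W., Peng, Y., Ding, C.: An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885 (2026)
10. Weitz, D.: Counting independent sets up to the tree threshold. In: Proc. STOC, pp. 140–149 (2006)
11. Sly, A.: Computational transition at the uniqueness threshold. In: Proc. FOCS, pp. 287–296 (2010)
12. Kempe, J., Kitaev, A., Regev, O.: The complexity of the local Hamiltonian problem. SIAM J. Comput. **35**, 1070–1097 (2006)
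13. Bhatia, R.: Positive Definite Matrices. Princeton University Press, Princeton (2007)
14. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
15. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoret. Comput. Sci. **237**, 123–134 (2000)
16. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: Proc. ICALP, Lecture Notes in Comput. Sci., vol. 1644, pp. 200–209 (1999)
17. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
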